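# Game Implementation with Mixed Domination Is ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

An outside party can steer the players of a game by promising them payments. In GAME IMPLEMENTATION we receive a game in normal form, a set of desired strategy profiles, and a budget. We ask for nonnegative promises that leave only desired profiles undominated and whose worst-case cost meets the budget. The problem is NP-hard, both for domination by pure strategies and for domination by mixed strategies. Its containment in NP was first claimed and later questioned, because payments are real numbers.

We determine the complexity of both versions. With pure domination the problem is in NP, as conjectured by Chen et al. (2023). With mixed domination it is complete for the existential theory of the reals, even for two-player zero-sum games in which one player has two desired strategies. In these games, the optimal payments on the desired profiles can be forced to have arbitrarily high algebraic degree, or to form any compact semialgebraic set up to homeomorphism. With mixed domination and rational payments, the problem is equivalent to Hilbert's tenth problem over ℚ, which is undecidable according to a recent preprint. Finally, we classify all bounds on the numbers of desired strategies by complexity, for a fixed number of players, rectangular desired sets, and at least two players with undesired strategies.

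## 1 Introduction

A regulator, a platform, or the author of a smart contract often cannot prescribe what others do, but can commit to paying them depending on the outcome. Monderer and Tennenholtz (2004) formalized this situation. The designer adds nonnegative payments to the utilities of a game, and the players then avoid dominated strategies. A set of profiles is *implemented* if it contains all profiles that remain. The *cost* is the largest total payment at a remaining profile. GAME IMPLEMENTATION asks whether a given budget suffices. EXACT GAME IMPLEMENTATION also requires that every desired profile remains.

Two notions of domination have been studied for this problem. Under *pure domination*, a player discards a strategy if a single other strategy dominates it. Under *mixed domination*, the dominating strategy may be a lottery. The second notion is the one that matches expected-utility maximization: it retains exactly the best responses to beliefs with full support (Pearce 1984).

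The first complexity results for the problem were found to be flawed by Eidenbenz et al. (2011). Deng, Tang, and Zheng (2016) then proved NP-hardness for both notions and stated that the problem is NP-complete, with the payments as a certificate. Chen et al. (2023) strengthened the hardness results for pure domination to two players. They also noticed that no bound on the length of this certificate had been proved, and they left containment in NP, for pure domination, as a conjecture.

All these reductions use a combinatorial obstruction, namely the choice of a dominator for each undesired strategy. We ask whether the amounts to be paid form a second obstruction.

**Contribution.** For pure domination they do not. A short argument puts both problems in NP (Theorem 2.4), which confirms the conjecture.

Our main result is that for mixed domination both problems are ∃ℝ-complete (Theorem 3.1). That is, they are as hard as deciding whether a system of polynomial equations has a real solution. It is known that NP ⊆ ∃ℝ ⊆ PSPACE (Canny 1988), so the stated NP-completeness for mixed domination fails unless NP = ∃ℝ. Hardness holds for two-player zero-sum games in which one player has only two desired strategies, although equilibria and dominated strategies of such games can be computed by linear programming.

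The reduction reproduces the whole solution set of a polynomial system (Theorem 3.2). This has consequences that need no complexity assumption: optimal payments can require any prescribed real algebraic number, or exponentially many bits (Corollary 4.1).

Since actual payments are rational, we next ask whether the budget can be met with rational payments. Under mixed domination this is equivalent to Hilbert's tenth problem over ℚ (Theorem 4.2). Given the negative solution of that problem in a recent preprint (OpenAI 2026), no algorithm answers this question, even for two-player zero-sum games.

We also show that comparing the infimum cost with a budget remains ∃ℝ-hard for strict mixed domination and for rationalizability (Theorem 4.3). These phenomena concern meeting the budget precisely. With any fixed positive slack, short rational payments exist.

Finally, we show that two desired strategies are the threshold. Fix the number of players and bound the number of desired strategies of some of them. For rectangular desired sets with at least two players having undesired strategies, there are only two possibilities (Theorem 5.1). Either all versions are in P, or the pure versions are NP-complete and the mixed versions are ∃ℝ-complete.

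**Further related work.** Universality theorems go back to Mnëv (1988). For Nash equilibria, universality (Datta 2003) and ∃ℝ-completeness (Schaefer and Štefankovič 2017; Berthelsen and Hansen 2022) appear with three or more players. Berthelsen and Hansen also study the existence of rational equilibria.

Geometrically, the closest work is on nested polytopes (Shitov 2016; Dobbins, Holmsen, and Miltzow 2019), where movable points must enclose given ones. Those reductions use unbounded dimension, whereas ours takes place in the plane. We start from the equation systems of Abrahamsen, Adamaszek, and Miltzow (2022), and we follow Abrahamsen and Miltzow (2019) in first shrinking the ranges of the variables.

For zero-sum games, Brill, Freeman, and Conitzer (2016) proved NP-hardness of completing payoffs so as to obtain desired equilibrium actions. Brandt, Brill, and Suksompong (2026) proved NP-hardness of finding Shapley's weak saddles. These are the minimal rectangles that satisfy the zero-cost criterion of Chen et al. (2023).

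## 2 Preliminaries

A *game* $G=(N,\mathcal X,\mathcal U)$ has players $N=\{1,\dots,n\}$, finite strategy sets $X_i$, profiles $\mathcal X=X_1\times\dots\times X_n$, and utilities $U_i\colon\mathcal X\to\mathbb R$. In inputs, utilities are rational and are listed in full. A *rectangle* is a set $\mathcal P=P_1\times\dots\times P_n$ with $\emptyset\ne P_i\subseteq X_i$. We write $\mathcal P_{-i}$ for the product without the factor $P_i$.

For $Y\subseteq X_i$, let $D(Y)$ be $Y$ under pure domination and the set of probability distributions on $Y$ under mixed domination. Utilities and payments extend to distributions by taking expectations. An element $\sigma\in D(X_i)$ *dominates* $x\in X_i$ if $U_i(\sigma,x_{-i})\ge U_i(x,x_{-i})$ for all $x_{-i}\in\mathcal X_{-i}$, with at least one strict inequality. The undominated strategies form the set $X_i^\star$. Statements that name neither notion of domination hold for both.

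A *payment promise* $\mathcal V$ consists of functions $V_i\colon\mathcal X\to\mathbb R_{\ge0}$. The game $G[\mathcal V]$ has utilities $U_i+V_i$, and $\mathcal X^\star_{G[\mathcal V]}$ is the product of its sets of undominated strategies. We put
$$\operatorname{cost}(\mathcal V)=\max_{x\in\mathcal X^\star_{G[\mathcal V]}}\ \sum_{i\in N}V_i(x).$$
The promise *implements* $\mathcal O\subseteq\mathcal X$ if $\mathcal X^\star_{G[\mathcal V]}\subseteq\mathcal O$, and it does so *exactly* if equality holds.

> (EXACT) GAME IMPLEMENTATION
>
> **Instance:** A game $G$, a set $\mathcal O\subseteq\mathcal X$, and a rational $\delta\ge0$.
>
> **Question:** Does some promise of cost at most $\delta$ implement $\mathcal O$ (exactly)?

An instance is *regular* if $\mathcal O$ is a rectangle and $O_i\neq X_i$ for at least two players $i$. In that case, every rectangle $\mathcal P\subseteq\mathcal O$ satisfies $\mathcal P_{-i}\ne\mathcal X_{-i}$ for all $i$.

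**Observation 2.1.** *For every $x\in X_i$ there is $\sigma\in D(X_i^\star)$ with $U_i(\sigma,\cdot)\ge U_i(x,\cdot)$.*

*Proof.* Among all $\sigma\in D(X_i)$ with this inequality, choose one that maximizes $\sum_{x_{-i}}U_i(\sigma,x_{-i})$. If its support contained a dominated strategy, replacing that strategy by its dominator would increase the sum. ∎

### 2.1 Stable Pairs

We first reduce a promise to the payments that may actually become due.

**Definition 2.2.** Let $\mathcal P$ be a rectangle and let $\mathcal W$ consist of functions $W_i\colon\mathcal P\to\mathbb R_{\ge0}$. An element $\sigma\in D(P_i)$ *covers* $x\in X_i$ if
$$[U_i+W_i](\sigma,p_{-i})\ge U_i(x,p_{-i})\quad\text{for all }p_{-i}\in\mathcal P_{-i}.$$
The pair $(\mathcal P,\mathcal W)$ is *$\delta$-stable* if $\sum_iW_i\le\delta$ on $\mathcal P$ and, for each $i$, every strategy in $X_i\setminus P_i$ is covered.

For pure domination and $\delta=0$, these are the promise-Nash equilibria of Chen et al. (2023). The next lemma uses large promises that never become due, an idea of Monderer and Tennenholtz (2004). Chen et al. used such promises to obtain exactness in what they call equitable games. By equalizing sums of payoffs, we need only one outside profile per player.

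**Lemma 2.3.**

1. *If $\operatorname{cost}(\mathcal V)\le\delta$ and $\mathcal P=\mathcal X^\star_{G[\mathcal V]}$, then $(\mathcal P,\mathcal V|_{\mathcal P})$ is $\delta$-stable.*
2. *If $(\mathcal P,\mathcal W)$ is $\delta$-stable and $\mathcal P_{-i}\neq\mathcal X_{-i}$ for all $i$, then $\mathcal W$ extends to a promise $\mathcal V$ with $\mathcal X^\star_{G[\mathcal V]}=\mathcal P$. The values of $\mathcal V$ lie in the field generated by the utilities and the values of $\mathcal W$.*

*Proof.* Part 1 follows from Observation 2.1 applied to $G[\mathcal V]$, since payments are nonnegative.

For part 2, let $\nu_i=|\mathcal X_{-i}\setminus\mathcal P_{-i}|$, and for $p\in P_i$ let $S_i(p)=\sum_{p_{-i}\in\mathcal P_{-i}}[U_i+W_i](p,p_{-i})$. Choose an integer $M$ such that every number $M-S_i(p)/\nu_i$ exceeds all utilities. For $p\in P_i$ and $x_{-i}\notin\mathcal P_{-i}$ put
$$V_i(p,x_{-i})=M-S_i(p)/\nu_i-U_i(p,x_{-i}),$$
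and put $V_i(x,\cdot)=0$ for $x\notin P_i$.

In $G[\mathcal V]$, each $x\notin P_i$ is dominated by its cover, so $X_i^\star\subseteq P_i$. The payoffs of each $p\in P_i$ sum to $\nu_iM$ over $\mathcal X_{-i}$. By Observation 2.1, no pure strategy has a larger sum, and hence no mixed strategy has one. Thus $p$ is undominated. ∎

A regular instance is therefore positive if and only if there is a $\delta$-stable pair with $\mathcal P\subseteq\mathcal O$, or with $\mathcal P=\mathcal O$ for the exact problem.

### 2.2 Containment in NP and in ∃ℝ

The class ∃ℝ consists of the problems that reduce in polynomial time to the satisfiability over ℝ of Boolean combinations of polynomial equations and inequalities with integer coefficients.

**Theorem 2.4.** *GAME IMPLEMENTATION and EXACT GAME IMPLEMENTATION are in NP under pure domination, where every positive instance has a rational solution of polynomial size. They are in ∃ℝ under mixed domination. Neither statement needs regularity.*

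*Proof.* Under pure domination, guess the sign of $[U_i+V_i](x,x_{-i})-[U_i+V_i](x',x_{-i})$ for all $i,x,x',x_{-i}$. The signs determine the undominated profiles, which we compare with $\mathcal O$. The sign conditions, nonnegativity, and the budget constraints at the undominated profiles form a polynomial-size system of weak and strict linear inequalities in $\mathcal V$. Give the strict inequalities a common slack variable, bounded by 1, and maximize it. Linear programming thus decides the system and yields a short rational solution if there is one.

Under mixed domination, a strategy is undominated if and only if it is a best response to a distribution with full support on $\mathcal X_{-i}$ (Pearce 1984). Use one variable for each payment and a $0/1$ variable for each strategy. If the latter is 0, require a mixed strategy that dominates this strategy in $G[\mathcal V]$. If it is 1, require a full-support distribution to which the strategy is a best response. The $0/1$ variables then describe $\mathcal X^\star_{G[\mathcal V]}$, and the conditions on $\mathcal O$ and $\delta$ can be stated profile by profile. This gives an existential formula of polynomial size. ∎

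## 3 GAME IMPLEMENTATION Is ∃ℝ-hard for Zero-Sum Games with Mixed Domination

In this section and the next, domination is mixed. A two-player game is *zero-sum* if $U_2=-U_1$ before payments are added.

**Theorem 3.1.** *Under mixed domination, GAME IMPLEMENTATION and EXACT GAME IMPLEMENTATION are ∃ℝ-complete, even for regular two-player zero-sum instances with $|O_2|=2$ and $\delta=1$.*

We prove a stronger statement. A *system* $S$ consists of real variables and a nonempty list of constraints, with each variable occurring in some constraint. Each variable is confined to its *range*, a nonempty closed interval with rational endpoints. A variable whose range is a point is a *constant*. The set of solutions is $\operatorname{Sol}(S)$.

A system is *bounded* if its ranges lie in $[-2,2]$ and its constraints have the form $X+Y=Z$ or $XY=Z$. Solvability of bounded systems is ∃ℝ-hard. Indeed, this holds already for variables in $[1/2,2]$ and constraints $X=1$, $X+Y=Z$, and $XY=1$ (Abrahamsen, Adamaszek, and Miltzow 2022).

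Two sets of real vectors are *equivalent* if there is a bijection between them that is given, in both directions, by rational functions over ℚ whose denominators do not vanish on the sets. Such a bijection is a homeomorphism and preserves the field generated by the coordinates of a point. Two systems are equivalent if their solution sets are.

**Theorem 3.2.** *From a bounded system $S$ we can compute in polynomial time a regular two-player zero-sum instance $(G,\mathcal O,1)$ with $|O_2|=2$ and the following properties. Call a promise* good *if it implements $\mathcal O$ at cost at most 1 under mixed domination.*

1. *Every good promise implements $\mathcal O$ exactly and has cost exactly 1.*
2. *The set of restrictions of good promises to $\mathcal O$ is equivalent to $\operatorname{Sol}(S)$.*
3. *For every subfield $F\subseteq\mathbb R$, there is a good promise with values in $F$ if and only if $S$ has a solution with coordinates in $F$.*

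Theorem 3.1 follows from Theorems 2.4 and 3.2.

The idea of the proof is as follows. A mixture of the two desired strategies of player 2 is a single number $s$, so each strategy of player 1 is a line in the plane. Payments to player 1 raise these lines. Each variable becomes an undesired strategy of player 2, and the number $s$ that covers it encodes the value of the variable. Since the players share the budget, this cover keeps certain lines below prescribed heights at $s$. In the other direction, each undesired strategy of player 1 forces two lines to meet on or above a third. Together, these conditions compare two quotients of variables. We keep different comparisons apart by placing them on different tangents of a parabola.

### 3.1 From Equations to Comparisons of Quotients

A system is *$\varepsilon$-narrow* if its ranges lie in $[1-\varepsilon,1+\varepsilon]$ and its constraints have the form $x=yz$ or $x+1=2y$.

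**Lemma 3.3.** *From a bounded system with $m$ constraints and a rational $0<\varepsilon<1$ we can compute in polynomial time an equivalent $\varepsilon$-narrow system with at most $20m$ constraints.*

*Proof.* Let $\gamma=\varepsilon/15$. Replace each variable $X$ by $x=1+\gamma X$ and transform its range accordingly. We use the constants $1$ and $u=1+\gamma$ as needed.

Write $\langle x,y\rangle=(x+y)/2$. For positive variables, $z=\langle x,y\rangle$ is expressed by the three constraints
$$x=wy,\qquad w+1=2v,\qquad z=vy$$
with new variables $w$ and $v$. Expanding both sides shows that
$$X+Y=Z\iff\langle x,y\rangle=\langle z,1\rangle,$$
$$XY=Z\iff\big\langle\langle xy,1\rangle,\langle u,z\rangle\big\rangle=\big\langle\langle uz,1\rangle,\langle x,y\rangle\big\rangle.$$
We evaluate these expressions with new variables of range $[1-\varepsilon,1+\varepsilon]$, using the same variable for the results of the two sides. This takes at most two products and six means, that is, 20 constraints.

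The new variables are rational functions of the old ones, so it remains to check that their ranges exclude no solution. The transformed variables and the two constants are within $2\gamma$ of 1. Hence all products and means above are within $4\gamma+4\gamma^2\le\varepsilon/3$ of 1. Each quotient $w$ is then within $(2\varepsilon/3)/(1-\varepsilon/3)\le\varepsilon$ of 1, and so is $v$. ∎

For an integer $h\ge1$ and $k\in\{\pm1,\dots,\pm h\}$, put
$$\tau=\frac1{4h},\qquad t_k=k\tau\in\Big[-\frac14,\frac14\Big],\qquad\rho_k=\frac{1+t_k}{1-t_k}\in\Big[\frac35,\frac53\Big].$$

A *quotient system of order $h$* has variables of four types A, B, C, and D, with ranges in $(0,3]$. The variables of type B are constants. The constraints have distinct indices $k\in\{\pm1,\dots,\pm h\}$. Constraint $k$ names variables $a_k,b_k,c_k,d_k$ of the four respective types and a number $e_k\in\{0,1/3\}$. It demands that
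$$k\,(R_k-L_k)\ge0,\qquad\text{where}\quad L_k=\frac{a_k-e_k}{b_k},\quad R_k=\frac{c_k+e_k}{d_k}.$$
A variable may occur in many constraints. We require two further properties.

- **(Q1)** For all values within the ranges, $L_k$ and $R_k$ are within $\tau/10$ of $\rho_k$.
- **(Q2)** Every solution satisfies $L_k=R_k$ for all constraints $k$.

**Lemma 3.4.** *From a bounded system with $m$ constraints we can compute in polynomial time an equivalent quotient system of order $h=80m$.*

*Proof.* Apply Lemma 3.3 with $\varepsilon=\tau/50$ and give all resulting variables type A. We use the templates in Table 1. When a template is used at index $k$, we take $\rho=\rho_k$, and each numerical entry in the columns $b_k,c_k,d_k$ becomes a new constant of the appropriate type.

| Template | $a_k$ | $b_k$ | $c_k$ | $d_k$ | $e_k$ | $L_k/\rho$ | $R_k/\rho$ |
|---|---|---|---|---|---|---|---|
| copy | $x$ | $1/\rho$ | $c$ | $\theta/\rho$ | $0$ | $x$ | $c/\theta$ |
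| inverse | $z$ | $1/\rho$ | $\rho$ | $d$ | $0$ | $z$ | $1/d$ |
| mean | $y$ | $2/(3\rho)$ | $c$ | $4/(3\rho)$ | $1/3$ | $(3y-1)/2$ | $(3c+1)/4$ |
| product | $x$ | $1/\rho$ | $c$ | $d$ | $0$ | $x$ | $c/(\rho d)$ |

*Table 1: The constraint templates. The parameter $\theta$ is a fixed rational in $[3/5,5/3]$.*

In the first three templates, the last two columns do not depend on $\rho$. Using one of them at two unused indices $j$ and $-j$ therefore enforces an equation: $c=\theta x$, $d=1/z$, or $c+1=2y$, respectively.

For a constraint $x+1=2y$, create a variable $c$ of type C with range $[1-\varepsilon,1+\varepsilon]$, and enforce $c=x$ and $c+1=2y$.

For a constraint $x=yz$, first reserve two unused indices $j$ and $-j$. Create a variable $d$ of type D with range $[1/(1+\varepsilon),1/(1-\varepsilon)]$ and enforce $d=1/z$. For both $k\in\{j,-j\}$, create a variable $c_k$ of type C with range $\rho_k\cdot[1-\varepsilon,1+\varepsilon]$, and enforce $c_k=\rho_ky$ by the copy template with $\theta=\rho_k$. Finally, at both $k\in\{j,-j\}$ use the product template with $x$, $c_k$, and $d$. Given the other equations, these two constraints say $x\le yz$ and $x\ge yz$.

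We have used at most $4\cdot20m=h$ pairs of indices. The new variables are rational functions of the old ones and stay within their ranges, so the systems are equivalent. Property (Q2) holds by construction. All ranges lie in $(0,3]$, since no endpoint exceeds $25/9$. On the ranges, every entry in the last two columns of Table 1 is within $3\varepsilon$ of 1. As $\rho_k\cdot3\varepsilon\le5\varepsilon=\tau/10$, property (Q1) follows. ∎

### 3.2 The Game

Fix the quotient system from Lemma 3.4. Let
$$K=\frac2{\tau^2}\ge32,\qquad\eta=\frac1{20K}\le\frac\tau{20},\qquad\beta_k=-1+\eta e_k,$$
and let
$$T_k(s)=K(2t_ks-t_k^2)=Ks^2-K(s-t_k)^2$$
be the tangent to the parabola $Ks^2$ at $t_k$. Note that $T_k\le K$ on $[-2,2]$.

We encode the value of a variable $v$ by its *position*
$$\pi(v)=\begin{cases}-1+\eta v&\text{for type A,}\\ \phantom{-}1-\eta v&\text{for type B,}\\-1-\eta v&\text{for type C,}\\ \phantom{-}1+\eta v&\text{for type D.}\end{cases}$$
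Let $\Pi_v$ be the interval of positions that corresponds to the range of $v$. It lies in $[-3/2,-1/2]$ for types A and C, and in $[1/2,3/2]$ for types B and D.

We call the strategies of player 1 *rows* and those of player 2 *columns*.

- The desired columns are named $-2$ and $2$. We identify a distribution on them with its mean $s\in[-2,2]$. The two utilities of a row against these columns are thus specified by an affine function of $s$.
- There is one undesired column $v$ for each variable $v$, including the constants.
- The desired rows are two *fences* $f_+$ and $f_-$, and two rows $r_k$ and $r'_k$ for each constraint $k$.
- There is one undesired row $q_k$ for each constraint $k$.

Table 2 gives the utilities against the desired columns. It also gives a *cap* $H(r,v)$ for each desired row $r$ and variable $v$. We put $U_1(r,v)=H(r,v)-1$, $U_1(q_k,v)=0$, and $U_2=-U_1$. The instance is regular and can be computed in polynomial time.

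| Row | $U_1(\cdot,s)$ | Cap $H(\cdot,v)$ |
|---|---|---|
| $r_k$ | $T_k(s)-\frac12$ | $T_k(\beta_k)$ if $v$ is $a_k$; $T_k(1)$ if $v$ is $b_k$; otherwise $2K$ |
| $r'_k$ | $T_k(s)-\frac12$ | $T_k(\beta_k)$ if $v$ is $c_k$; $T_k(1)$ if $v$ is $d_k$; otherwise $2K$ |
| $f_\pm$ | $2K(\pm s-1)$ | $\max_{s\in\Pi_v}2K(\pm s-1)$ |
| $q_k$ | $T_k(s)$ | none |

*Table 2: The game in the proof of Theorem 3.2.*

Given values for the variables, let $\Phi_k$ and $\Phi'_k$ be the affine functions with
$$\Phi_k(\pi(a_k))=\Phi'_k(\pi(c_k))=T_k(\beta_k),\qquad\Phi_k(\pi(b_k))=\Phi'_k(\pi(d_k))=T_k(1).$$
Between the respective positions, these are the highest lines that the caps allow for $r_k$ and $r'_k$. The following claim shows that they compute the two quotients.

**Claim 3.5.** *For all values within the ranges and each constraint $k$, we can write*
$$\Phi_k(s)-T_k(s)=\alpha(s-z),\qquad\Phi'_k(s)-T_k(s)=-\alpha'(s-z'),$$
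*where*

1. *$\alpha$ and $\alpha'$ are nonzero and have the sign of $k$,*
2. *$z'-z$ has the same sign as $R_k-L_k$,*
3. *$z$ and $z'$ are within $\tau/4$ of $t_k$, and*
4. *$|\Phi_k-T_k|\le1/2$ and $|\Phi'_k-T_k|\le1/2$ on $[-2,2]$.*

*Proof.* We drop the index $k$ from $a,b,c,d,e,\beta$. The slope $\mu=2Kt_k$ of $T_k$ has the sign of $k$, and $|\mu|\le K/2$. By definition,
$$(\Phi_k-T_k)(\pi(a))=-\mu\eta(a-e),\qquad(\Phi_k-T_k)(\pi(b))=\mu\eta b,$$
$$(\Phi'_k-T_k)(\pi(c))=\mu\eta(c+e),\qquad(\Phi'_k-T_k)(\pi(d))=-\mu\eta d.$$
The numbers $b$, $c+e$, and $d$ are positive, and so is $a-e$ by (Q1). This proves part 1.

Let $\zeta(x)=(x+\beta)/(x+1)$ for $x>0$. Since $\pi(a)=\beta+\eta(a-e)$ and $\pi(c)=\beta-\eta(c+e)$, linear interpolation gives
$$z=\frac{b\,\pi(a)+(a-e)\,\pi(b)}{b+a-e}=\frac{b\beta+a-e}{b+a-e}=\zeta(L_k),$$
$$z'=\frac{d\,\pi(c)+(c+e)\,\pi(d)}{d+c+e}=\frac{d\beta+c+e}{d+c+e}=\zeta(R_k).$$
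As $\beta<1$, the function $\zeta$ is strictly increasing, which proves part 2.

We have $\zeta(x)=\frac{x-1}{x+1}+\frac{\eta e}{x+1}$. The first summand is 2-Lipschitz and equals $t_k$ at $\rho_k$. By (Q1), both zeros are within $\tau/5+\eta\le\tau/4$ of $t_k$, which proves part 3.

Finally, the two interpolation points of each function are at distance at least 1, and $a-e+b$ and $c+e+d$ are at most 7. Thus $|\alpha|,|\alpha'|\le7|\mu|\eta\le1/5$. Since $|z|,|z'|\le1/2$, part 4 follows. ∎

### 3.3 Correctness

Consider payments $\mathcal W$ with $W_1+W_2\le1$ on a rectangle $P_1\times O_2\subseteq\mathcal O$. For $r\in P_1$ define the affine functions
$$\ell_r(s)=U_1(r,s)+W_1(r,s),\qquad\bar\ell_r(s)=U_1(r,s)+1-W_2(r,s).$$
On $[-2,2]$ they satisfy
$$U_1(r,\cdot)\le\ell_r\le\bar\ell_r\le U_1(r,\cdot)+1.\tag{1}$$
A mixture $s$ covers column $v$ if and only if $-U_1(r,s)+W_2(r,s)\ge1-H(r,v)$ for all $r\in P_1$, that is,
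$$\bar\ell_r(s)\le H(r,v)\quad\text{for all }r\in P_1.\tag{2}$$

We start with the direction from solutions to payments. For a solution $\xi$ of the quotient system, define $\mathcal W^\xi$ on $\mathcal O$ by
$$W_1^\xi(r_k,\cdot)=\Phi_k-T_k+\tfrac12,\qquad W_1^\xi(r'_k,\cdot)=\Phi'_k-T_k+\tfrac12,\qquad W^\xi_1(f_\pm,\cdot)=0,$$
and $W_2^\xi=1-W_1^\xi$.

**Claim 3.6.** *The pair $(\mathcal O,\mathcal W^\xi)$ is 1-stable.*

*Proof.* The payments are nonnegative by Claim 3.5(4), and they sum to 1. Hence $\ell_r=\bar\ell_r$ for all desired rows $r$. This line is $\Phi_k$ for $r_k$, it is $\Phi'_k$ for $r'_k$, and it is $U_1(f_\pm,\cdot)$ for $f_\pm$.

Column $v$ is covered by $s=\pi(v)$. Indeed, (2) holds for the fences because $\pi(v)\in\Pi_v$. It holds with equality for the caps $T_k(\beta_k)$ and $T_k(1)$. It holds for the caps $2K$ because $\Phi_k,\Phi'_k\le K+1/2$.

To cover row $q_k$, note that $z=z'$ in Claim 3.5, by (Q2). Mixing $r_k$ and $r'_k$ with the probabilities $\alpha'/(\alpha+\alpha')$ and $\alpha/(\alpha+\alpha')$ therefore gives exactly $T_k$. ∎

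For the converse, let $(\mathcal P,\mathcal W)$ be any 1-stable pair with $\mathcal P\subseteq\mathcal O$. We show in three steps that it is one of the pairs in Claim 3.6.

**Claim 3.7.** *We have $P_2=O_2$ and $f_+,f_-\in P_1$.*

*Proof.* Suppose that $2\in P_2$; the case $-2\in P_2$ is analogous. Against column 2, row $f_+$ has utility $2K$. Every other desired row obtains at most $K+1/2$ there, payment included. So $f_+$ cannot be covered by other rows, and $f_+\in P_1$.

Against $f_+$, column $-2$ gives player 2 utility $6K$, while column 2 gives at most $-2K+1$, payment included. Hence $-2\in P_2$. Repeating the first argument for column $-2$ yields $f_-\in P_1$. ∎

For each variable $v$, choose a mixture $s_v$ that covers column $v$. By (1) and (2), we have $U_1(f_\pm,s_v)\le H(f_\pm,v)$ for both fences, which means that $s_v\in\Pi_v$. Thus there is an assignment $\xi$ of values within the ranges such that $\pi(v)=s_v$ for all $v$. From now on, $\Phi_k$ and $\Phi'_k$ refer to $\xi$.

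**Claim 3.8.** *The assignment $\xi$ is a solution.*

*Proof.* Fix a constraint $k$. If $r_k\in P_1$, then (2) gives $\bar\ell_{r_k}\le\Phi_k$ at $\pi(a_k)$ and at $\pi(b_k)$, and hence between these points. The same reasoning applies to $r'_k$. So on $[-1/2,1/2]$ we have
$$\ell_{r_k}\le\bar\ell_{r_k}\le\Phi_k\ \text{ if }r_k\in P_1,\qquad\ell_{r'_k}\le\bar\ell_{r'_k}\le\Phi'_k\ \text{ if }r'_k\in P_1.\tag{3}$$

Let $J_k=[t_k-\tau/3,\,t_k+\tau/3]\subseteq[-1/2,1/2]$ and let $s\in J_k$. For every constraint $j\ne k$,
$$T_k(s)-T_j(s)=K\big((s-t_j)^2-(s-t_k)^2\big)\ge\frac{K\tau^2}3=\frac23.$$
By (1), the rows $r_j$ and $r'_j$ obtain at most $T_j(s)+1/2<T_k(s)$ against $s$. The fences obtain at most $-K+1<-5K/16\le T_k(s)$. Since $q_k$ is covered, some row in $P_1$ obtains at least $T_k(s)$. We conclude:
$$\text{for each }s\in J_k\text{, some }r\in P_1\cap\{r_k,r'_k\}\text{ has }\ell_r(s)\ge T_k(s).\tag{4}$$

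Now take $s=(z+z')/2$, which lies in $J_k$ by Claim 3.5(3). At this point,
$$\Phi_k(s)-T_k(s)=\frac{\alpha(z'-z)}2,\qquad\Phi'_k(s)-T_k(s)=\frac{\alpha'(z'-z)}2.$$
Both numbers have the sign of $k(R_k-L_k)$. By (3) and (4), one of them is nonnegative. Hence constraint $k$ holds. ∎

**Claim 3.9.** *We have $\mathcal P=\mathcal O$ and $\mathcal W=\mathcal W^\xi$.*

*Proof.* We use the fact that an affine function that is nonnegative on an interval and vanishes at an interior point is identically zero.

Fix a constraint $k$. By Claim 3.8 and (Q2), we have $z=z'$, and this point is interior to $J_k$. On one side of $z$ we have $\Phi'_k<T_k$. So (3) and (4) imply that $r_k\in P_1$ and that $\ell_{r_k}\ge T_k$ on this side of $z$ within $J_k$. By continuity, $\ell_{r_k}(z)\ge T_k(z)=\Phi_k(z)$. Together with (3), this gives $\ell_{r_k}=\bar\ell_{r_k}=\Phi_k$. The other side of $z$ gives $r'_k\in P_1$ and $\ell_{r'_k}=\bar\ell_{r'_k}=\Phi'_k$.

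For a fence $f$, take a variable $v$ of type B. It is a constant, so $H(f,v)=U_1(f,s_v)$. As $s_v$ is interior to $[-2,2]$, conditions (1) and (2) give $\ell_f=\bar\ell_f=U_1(f,\cdot)$.

The functions $\ell_r$ and $\bar\ell_r$ determine all payments, so $\mathcal W=\mathcal W^\xi$. ∎

*Proof of Theorem 3.2.* By Claims 3.6–3.9, the 1-stable pairs within $\mathcal O$ are exactly the pairs $(\mathcal O,\mathcal W^\xi)$ for solutions $\xi$ of the quotient system. By Lemma 2.3, every good promise therefore implements $\mathcal O$ exactly, and the restrictions of good promises to $\mathcal O$ are exactly the payments $\mathcal W^\xi$. These sum to 1 at every profile, which proves part 1.

The map $\xi\mapsto\mathcal W^\xi$ is given by linear interpolation at distinct points, so it is rational with nonvanishing denominators. Conversely, $\mathcal W^\xi$ determines $\Phi_k$ and $\Phi'_k$. These functions are not constant, because $T_k(\beta_k)\ne T_k(1)$. The position of each variable in constraint $k$ is thus the unique solution of a linear equation, such as $\Phi_k(s)=T_k(\beta_k)$ for $a_k$. Hence the map is an equivalence, and part 2 follows with Lemma 3.4.

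Part 3 follows from part 2 and the last sentence of Lemma 2.3. ∎

## 4 Optimal Payments Are Universal under Mixed Domination

Every finite set of polynomial equations over ℚ, in variables with ranges inside $[-1,1]$, can be turned into an equivalent bounded system. To see this, scale each polynomial so that the absolute values of its coefficients sum to at most 1. Introduce constants for the coefficients and variables for all partial products and partial sums. These stay in $[-1,1]$. Give each final sum the range $\{0\}$, and add $X\cdot1=X$ for any variable that does not yet occur. Theorem 3.2 thus applies to all such sets of equations.

**Corollary 4.1.** *Under mixed domination, each of the following occurs for some regular two-player zero-sum instance with $|O_2|=2$ and minimum cost 1.*

1. *For any given real algebraic number $\omega$, the payments of every optimal promise generate a field that contains $\omega$.*
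2. *For any given $m$, the instance has size polynomial in $m$ and has rational optimal promises, but each of them contains a fraction with $\Omega(2^m)$ bits.*
3. *For any given nonempty compact semialgebraic set, the restrictions of the optimal promises to $\mathcal O$ form a space homeomorphic to it.*

*Proof.* If the system in Theorem 3.2 is solvable, then the minimum cost is 1 and the optimal promises are the good ones.

For part 1, divide $\omega$ by a positive integer so that it lies in $(-1,1)$. Use the minimal polynomial of the result, with a range that contains no other root.

For part 2, use $X_0=1/2$ and $X_{i+1}=X_iX_i$ for $0\le i<m$. The unique solution is rational and has $X_m=2^{-2^m}$. The proof of Theorem 3.2 recovers $X_m$ by a constant number of arithmetic operations from two payments and from constants with $O(\log m)$ bits. So one of these payments has $\Omega(2^m)$ bits.

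For part 3, recall that every compact semialgebraic set is homeomorphic to a finite simplicial complex (Basu, Pollack, and Roy 2006). Use one variable $X_i\in[0,1]$ per vertex, the equation $\sum_iX_i=1$, and the equation $\prod_{i\in I}X_i=0$ for each non-face $I$. ∎

Part 1 shows that restricting the designer to rational payments changes the problem. *Hilbert's tenth problem over ℚ* asks whether a given polynomial with integer coefficients has a rational zero.

**Theorem 4.2.** *Under mixed domination and with payments required to be rational, GAME IMPLEMENTATION and EXACT GAME IMPLEMENTATION are equivalent to Hilbert's tenth problem over ℚ by computable many-one reductions. This holds even for regular two-player zero-sum instances with $|O_2|=2$ and $\delta=1$.*

The preprint of OpenAI (2026) states that no algorithm decides whether an integer polynomial has a rational zero, where the number of variables is part of the input. Given that result, the problems in Theorem 4.2 are undecidable. None of our proofs depends on it.

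*Proof of Theorem 4.2.* Consider the existential formula from Theorem 2.4. For a fixed rational promise, the dominating mixtures and the full-support distributions solve linear systems with rational coefficients, so they can be chosen rational. We thus need to decide whether the formula is satisfiable over ℚ. A rational number is nonnegative if and only if it is a sum of four rational squares, and it is nonzero if and only if it has an inverse. Sums of squares and products express conjunctions and disjunctions of equations. This turns the formula into a single polynomial equation.

For the other direction we pass to homogeneous equations, which is a known device (see Matiyasevich 1993). Let $f\in\mathbb Z[x_1,\dots,x_p]$ have degree $d\ge1$, and let $g(x,z)=z^df(x/z)$ be its homogenization. Consider the equations
$$g(x,z)=0,\qquad u^2-2v^2=z^2,\qquad u^2=\sum_{i=1}^px_i^2+\sum_{j=1}^4w_j^2.$$

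If $x$ is a rational zero of $f$, take $z=1$, a sufficiently large integer solution of the Pell equation $u^2-2v^2=1$, and suitable rationals $w_j$. This is a nonzero rational solution. Conversely, a rational solution with $z=0$ has $u=v=0$, since $\sqrt2$ is irrational, and so it is zero altogether. Hence every nonzero rational solution gives a rational zero $x/z$ of $f$.

A nonzero rational solution can be scaled so that its largest coordinate has absolute value 1. We therefore give all variables the range $[-1,1]$ and add the equation $\prod_y(y^2-1)=0$, where $y$ runs over all variables. The resulting equations have a rational solution if and only if $f$ has a rational zero. Now apply Theorem 3.2, parts 1 and 3, with $F=\mathbb Q$. ∎

We next show that the hardness does not come from the treatment of ties in the definition of domination. Suppose that the players avoid only the strategies that are *strictly* dominated by a mixed strategy. Alternatively, suppose that they delete such strategies iteratively, which leaves the (correlated) *rationalizable* strategies. In both models, define implementation and cost with the surviving profiles in place of $\mathcal X^\star_{G[\mathcal V]}$.

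**Theorem 4.3.** *On regular instances, the infimum cost of implementing $\mathcal O$ is the same for mixed domination, strict mixed domination, and rationalizability. In each model, deciding whether it is at most 1 is ∃ℝ-complete for regular two-player zero-sum instances with $|O_2|=2$.*

*Proof.* Let $\delta^*$ be the least $\delta$ that admits a $\delta$-stable pair with $\mathcal P\subseteq\mathcal O$. The minimum exists: large $\delta$ is feasible, there are finitely many rectangles, and for bounded $\delta$ the feasible budgets, payments, and covers form a compact set. By Lemma 2.3, $\delta^*$ is the minimum cost under mixed domination.

Take a $\delta^*$-stable pair $(\mathcal P,\mathcal W)$ and its extension from Lemma 2.3. Add $\varepsilon>0$ to $V_i(p,\cdot)$ for all $i$ and all $p\in P_i$. Every strategy outside $P_i$ is now strictly dominated. In both new models, this implements $\mathcal O$ at cost at most $\delta^*+n\varepsilon$.

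Conversely, let $\mathcal V$ implement $\mathcal O$ at cost $\delta$ in one of the new models, and let $\mathcal P$ be the surviving rectangle. In $G[\mathcal V]$, a best response to a distribution $\mu$ on $\mathcal P_{-i}$ is never deleted. Thus
$$\max_{p\in P_i}[U_i+V_i](p,\mu)\ge U_i(x,\mu)\quad\text{for all such }\mu\text{ and all }x\in X_i.$$
By the minimax theorem, every $x$ is covered. So $(\mathcal P,\mathcal V|_{\mathcal P})$ is $\delta$-stable, and $\delta\ge\delta^*$. The last statement now follows from Theorem 3.1. ∎

Raising the payments of a stable pair preserves all covers, so we may round them up to multiples of $\varepsilon/n$. By Lemma 2.3, a positive regular instance therefore has a rational promise of cost at most $\delta+\varepsilon$ whose size is polynomial in the input size and $\log(1/\varepsilon)$. The lower bounds on payments in this section thus apply to the precise budget only.

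## 5 Characterization of Tractable Bounds on the Desired Strategies

We now show that the restriction $|O_2|=2$ in Theorem 3.1 cannot be tightened unless P = ∃ℝ. The threshold is the same for pure domination. Throughout, the number of undesired strategies is unrestricted.

**Theorem 5.1.** *Fix $n\ge2$ and $k_1,\dots,k_n\in\{1,2,\dots\}\cup\{\infty\}$. Consider GAME IMPLEMENTATION and EXACT GAME IMPLEMENTATION on regular $n$-player instances with $|O_i|\le k_i$ for all $i$.*

1. *If all $k_i$ are finite, or at most one $k_i$ exceeds 1, then both problems are in P under both notions of domination.*
2. *Otherwise, both problems are NP-complete under pure domination and ∃ℝ-complete under mixed domination.*

We need one more reduction.

**Lemma 5.2.** *Under pure domination, both problems are NP-hard for regular two-player zero-sum instances with $|O_2|=2$ and $\delta=1$.*

*Proof.* We reduce from satisfiability of CNF formulas in which each clause has only positive or only negative literals, which is NP-hard (Gold 1978). We may assume that both kinds of clauses occur. Write $1$ for true and $-1$ for false. Give the clauses $C$ distinct nonzero integers $g_C$, negative for the positive clauses and positive for the negative clauses. Setting a variable of $C$ to $s$ then satisfies $C$ if and only if $g_Cs<0$.

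The desired columns are $s\in\{-1,1\}$, and each variable $v$ is an undesired column. There is a desired row $(C,v)$ for each variable $v$ of each clause $C$, and each clause $C$ is an undesired row. Put
$$U_1((C,v),s)=g_Cs,\qquad U_1(C,s)=g_Cs+1,\qquad U_1(C,v)=0,$$
$$U_1((C,v),v)=|g_C|-1,\qquad U_1((C,v),v')=|g_C|\quad\text{for }v'\ne v,$$
and $U_2=-U_1$.

Suppose that $(s_v)$ is a satisfying assignment. For each clause $C$, select a row $(C,v)$ with $g_Cs_v<0$. On $\mathcal O$, pay 1 to player 1 in the selected rows and 1 to player 2 in all other rows. Each row $C$ is covered by its selected row. For $s_v$ to cover column $v$, the only nontrivial conditions are
$$-g_Cs_v+W_2((C,v),s_v)\ge1-|g_C|\tag{5}$$
for the clauses $C$ containing $v$. They hold because $W_2((C,v),s_v)=1$ or $g_Cs_v<0$. We thus have a 1-stable pair on $\mathcal O$.

Conversely, let $(\mathcal P,\mathcal W)$ be 1-stable with $\mathcal P\subseteq\mathcal O$. Suppose that $P_2=\{s\}$, and take a clause $C$ with $g_Cs\ge1$. The row $(C',v)$ that covers $C$ has $g_{C'}s\ge1$. Against this row, column $-s$ gives player 2 at least 1, and column $s$ gives at most 0, payment included. So column $-s$ is not covered, a contradiction. Hence $P_2=O_2$.

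Let $s_v$ cover column $v$, for each variable $v$. If $(C',v)$ covers row $C$, then $g_{C'}s+W_1((C',v),s)\ge g_Cs+1$ for both values of $s$. This forces $C'=C$ and $W_1((C,v),\cdot)=1$, and so $W_2((C,v),\cdot)=0$. Now (5) gives $g_Cs_v<0$. Thus $(s_v)$ satisfies every clause. By Lemma 2.3, the reduction is correct for both problems. ∎

*Proof of Theorem 5.1.* In part 2, some $k_i$ is infinite and some other $k_j$ is at least 2. Hardness follows from Theorem 3.1 and Lemma 5.2 by giving all remaining players a single strategy. Containment is Theorem 2.4.

For part 1, Lemma 2.3 reduces both problems to finding a $\delta$-stable pair.

**Case 1: All $k_i$ are finite.** We try each of the constantly many rectangles $\mathcal P\subseteq\mathcal O$, or only $\mathcal O$ for the exact problem. There are constantly many payments. That a given strategy is covered is a first-order condition of constant size on these payments, with constantly many utilities as parameters. By quantifier elimination, it equals a fixed quantifier-free formula. We obtain a polynomial-size conjunction in a constant number of real variables, with polynomials of constant degree. Its satisfiability can be decided in polynomial time (Renegar 1992).

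**Case 2: Only one player, say player 1, may have several desired strategies.** For $o\in\mathcal O$ let
$$\operatorname{reg}_i(o)=\max_{x\in X_i}U_i(x,o_{-i})-U_i(o).$$
These regrets are the payments that Monderer and Tennenholtz (2004) use to implement a single profile. Every stable pair $(\mathcal P,\mathcal W)$ with $\mathcal P\subseteq\mathcal O$ has $W_i\ge\operatorname{reg}_i$ on $\mathcal P$ for all $i\ne1$. It also has $W_1(o^*)\ge\operatorname{reg}_1(o^*)$ at a profile $o^*\in\mathcal P$ that maximizes $U_1+W_1$. Conversely, for any $o^*\in\mathcal P$, paying just these amounts covers all strategies. So $\mathcal P$ admits a $\delta$-stable pair if and only if
$$\max_{o\in\mathcal P}\sum_{i\neq1}\operatorname{reg}_i(o)\le\delta\qquad\text{and}\qquad\min_{o\in\mathcal P}\sum_{i\in N}\operatorname{reg}_i(o)\le\delta.$$
For the exact problem we test $\mathcal P=\mathcal O$. For the other problem it suffices to test all singletons. ∎

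## References

Abrahamsen, M.; Adamaszek, A.; and Miltzow, T. 2022. The Art Gallery Problem is ∃ℝ-complete. *Journal of the ACM*, 69(1).

Abrahamsen, M.; and Miltzow, T. 2019. Dynamic Toolbox for ETRINV. arXiv preprint.

Basu, S.; Pollack, R.; and Roy, M.-F. 2006. *Algorithms in Real Algebraic Geometry*. Springer, second edition.

Berthelsen, M. L. T.; and Hansen, K. A. 2022. On the Computational Complexity of Decision Problems About Multi-player Nash Equilibria. *Theory of Computing Systems*, 66.

Brandt, F.; Brill, M.; and Suksompong, W. 2026. The Computational Complexity of Weak Saddles in Zero-Sum Games. arXiv:2611.41309.

Brill, M.; Freeman, R.; and Conitzer, V. 2016. Computing Possible and Necessary Equilibrium Actions (and Bipartisan Set Winners). In *Proceedings of AAAI*. arXiv:2104.14317.

Canny, J. 1988. Some Algebraic and Geometric Computations in PSPACE. In *Proceedings of STOC*.

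Chen, J.; Layegh Khavidaki, N.; Haydn, S. V.; Simola, S.; and Sorge, M. 2023. Game Implementation: What Are the Obstructions? In *Proceedings of AAAI*. arXiv:2212.00699.

Datta, R. S. 2003. Universality of Nash Equilibria. *Mathematics of Operations Research*, 28(3).

Deng, Y.; Tang, P.; and Zheng, S. 2016. Complexity and Algorithms of K-implementation. In *Proceedings of AAMAS*.

Dobbins, M. G.; Holmsen, A.; and Miltzow, T. 2019. A Universality Theorem for Nested Polytopes. arXiv:1908.02213.

Eidenbenz, R.; Pignolet, Y. A.; Schmid, S.; and Wattenhofer, R. 2011. Cost and Complexity of Harnessing Games with Payments. *International Game Theory Review*, 13(1).

Gold, E. M. 1978. Complexity of Automaton Identification from Given Data. *Information and Control*, 37(3).

Matiyasevich, Y. V. 1993. *Hilbert's Tenth Problem*. MIT Press.

Mnëv, N. E. 1988. The Universality Theorems on the Classification Problem of Configuration Varieties and Convex Polytopes Varieties. In *Topology and Geometry: Rohlin Seminar*. Springer.

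Monderer, D.; and Tennenholtz, M. 2004. K-Implementation. *Journal of Artificial Intelligence Research*, 21.

OpenAI. 2026. Hilbert's Tenth Problem over the Rational Numbers. Preprint, github.com/openai/math.

Pearce, D. G. 1984. Rationalizable Strategic Behavior and the Problem of Perfection. *Econometrica*, 52(4).

Renegar, J. 1992. On the Computational Complexity and Geometry of the First-Order Theory of the Reals, Part I. *Journal of Symbolic Computation*, 13(3).

Schaefer, M.; and Štefankovič, D. 2017. Fixed Points, Nash Equilibria, and the Existential Theory of the Reals. *Theory of Computing Systems*, 60(2).

Shitov, Y. 2016. A Universality Theorem for Nonnegative Matrix Factorizations. arXiv preprint.
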